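Claude

*Autonomous unpublished manuscript*

Research Article

# The Effective Number of Variables of Barron's Class for Independent and Correlated Features

Barron's class on $[0,1]^d$ is compared with its subclass of functions that depend on few of their arguments. Under every distribution of the features, a function with Barron constant $C$ is shown to be within $\mathcal L_p$-distance $\varepsilon C$ of a function with constant $(1+\delta)C$ that depends on $O\big(p\,\varepsilon^{-2}(1+(\delta+\varepsilon)^{-1})\big)$ variables. This number does not depend on $d$ and is optimal, up to an absolute factor, jointly in $\varepsilon$, $\delta\ge0$, and $p\ge2$. In particular, with an unchanged constant the order is $\varepsilon^{-3}$ for correlated features and $\varepsilon^{-2}$ for independent ones, and any fixed enlargement of the constant removes the difference. Matching bounds are also derived for the supnorm on finite sets and for functional optimization problems.

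## 1. Introduction

Functions whose Fourier distribution has a first moment bounded by a constant $C$ form *Barron's class*. Sigmoidal neural networks approximate them within $\varepsilon C$ using $O(\varepsilon^{-2})$ computational units, whatever the number $d$ of variables and their distribution [1]. Each unit, however, may read all the variables.

Gnecco [2] studied the subclass of those functions that depend on a small, unknown subset of the variables, and obtained for it a stronger separation between variable-basis and fixed-basis schemes. His motivation was *feature selection* [3]: when features are redundant or correlated, one expects few of them to matter. In [2] this is an assumption on the target function. Here we ask how restrictive the assumption is. How far is the whole class from its few-variable subclass, and how does correlation affect the distance?

It turns out that every function of the class satisfies the assumption approximately, with a number of variables that does not depend on $d$. In the worst case correlation makes this number larger. If the approximant must have the same constant $C$, the sharp order is $\varepsilon^{-2}$ for independent features and $\varepsilon^{-3}$ for arbitrary ones. If the constant may double, it is $\varepsilon^{-2}$ in both cases. We determine the whole transition between these regimes.

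Approximation by functions of few variables, also called *juntas*, is classical for product measures [4, 5]. Austin [5] asks which other measures admit such results, and related influence inequalities are known under decay of correlations [6]. For neural networks, the closest results come from sampling the weights. Sampling the two layers of a network with Lipschitz units, as in [7], leaves $O(\varepsilon^{-4})$ variables. Klusowski and Barron [8] assume a finite *third* Fourier moment and, apart from a quadratic polynomial, use $O(\varepsilon^{-2})$ units with $O(\varepsilon^{-1})$ inputs each, hence $O(\varepsilon^{-3})$ variables. The path sampling of [9] attains the exponent 2, with a factor that depends on the variations of subnetworks as well as on the total variation.

Multilevel estimators of nested expectations [10–12] can also be adapted to this problem. They cost $O(\varepsilon^{-2})$ samples under smoothness assumptions such as bounded second derivatives. With only the Lipschitz bound available in Barron's class, the standard estimate is $O(\varepsilon^{-2}\ln^2(1/\varepsilon))$, and their signed combinations do not preserve the constant $C$. The upper bounds below need only the first moment, contain no logarithm, and control the constant. We know of no earlier lower bound of order $\varepsilon^{-3}$ on the number of variables.

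The main results are Propositions 2.5, 2.6, 2.8, and 3.2. Section 2 contains the bounds for function approximation, Section 3 treats functional optimization, and Section 4 discusses the results and their limits.

## 2. Comparison of Bounds for Independent and Correlated Features

The letters $c$ and $K$ denote positive absolute constants, whose values may change at each occurrence. Let $Q=[0,1]^d$. For $\omega\in\mathbb R^d$, with positive and negative parts $\omega^\pm$, set

$$|\omega|_Q:=\sup_{x\in Q}|\langle\omega,x\rangle|=\max\{\|\omega^+\|_1,\|\omega^-\|_1\}\ge\tfrac12\|\omega\|_1 .\tag{2.1}$$

We say that $h:Q\to\mathbb C$ has *type* $(a,b)$ if there is a complex measure $e^{i\theta(\omega)}F(d\omega)$, with $F\ge0$, such that

$$h(x)=\int e^{i\langle\omega,x\rangle}e^{i\theta(\omega)}F(d\omega)\ \text{ on }Q,\qquad \int F(d\omega)\le a,\qquad\int|\omega|_QF(d\omega)\le b.\tag{2.2}$$

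In this case $|h(x)-h(0)|\le\min\{2a,b\}$, and $\operatorname{Re}h$ has the same type. Types add under sums. By convolution, a product of functions of types $(a_1,b_1)$ and $(a_2,b_2)$ has type $(a_1a_2,\,a_1b_2+a_2b_1)$.

Barron's class $\Gamma_{d,C}$ consists of the real functions of type $(a,C)$ for some finite $a$. Its subclass $\Gamma_{d,k,C}$ consists of those that depend on at most $k$ variables. These are the sets $\Gamma_{[0,1]^d,C}$ and $\Gamma_{[0,1]^d,d',C}$ of [2], restricted to $Q$, with $k=d'$. Setting some variables to zero amounts to deleting components of $\omega$, which does not increase $|\omega|_Q$. Hence, if $g\in\Gamma_{d,C}$ depends only on the variables in a set $I$, its frequencies can be taken to vanish outside $I$.

We use the bounded differences inequality [13, Theorem 6.2]. If $W$ is a function of independent random variables and changes by at most $b_j$ when the $j$th one is changed, then

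$$\mathbb P(|W-\mathbb EW|>t)\le2\exp\Big(-\frac{2t^2}{\sum_jb_j^2}\Big),\qquad\big(\mathbb E|W-\mathbb EW|^p\big)^{1/p}\le K\Big(p\sum_jb_j^2\Big)^{1/2}.\tag{2.3}$$

The second bound, valid for $p\ge2$, follows by integrating the first.

Throughout, $C>0$, $\delta\ge0$, and $k$ is an integer with $2\le p\le k$. The rate to be established is

$$R(p,k,\delta):=\sqrt{\frac pk}+\min\left\{\Big(\frac pk\Big)^{1/3},\sqrt{\frac p{\delta k}}\right\},\tag{2.4}$$

where for $\delta=0$ the minimum is its first entry.

### 2.1. Upper Bounds in the $\mathcal L_p$-Norm

We first recall the bound on the number of computational units. A sigmoidal function is a bounded measurable $\sigma:\mathbb R\to\mathbb R$ with limits $0$ at $-\infty$ and $1$ at $+\infty$.

**Theorem 2.1** (see [1, Theorem 1]). *Let $f\in\Gamma_{d,C}$, let $\sigma$ be sigmoidal, and let $\mu$ be a probability measure on $Q$. For each $n\ge1$, some perceptron*

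$$f_n(x)=c_0+\sum_{j=1}^nc_j\,\sigma(\langle a_j,x\rangle+t_j)\tag{2.5}$$

*satisfies $\|f-f_n\|_{\mathcal L_2(\mu)}\le2C/\sqrt n$.*

For independent features, a standard argument bounds the number of variables. It is included for comparison.

**Proposition 2.2.** *For every product probability measure $\mu$ on $Q$ and every $f\in\Gamma_{d,C}$, there exists $g\in\Gamma_{d,k,C}$ with $\|f-g\|_{\mathcal L_p(\mu)}\le KC\sqrt{p/k}$.*

*Proof.* Assume $k<d$. Changing $x_j$ changes $f$ by at most $b_j:=\int|\omega_j|F(d\omega)$, and (2.1) gives

$$\sum_jb_j\le2C.\tag{2.6}$$

Let $I$ index the $k$ largest $b_j$, so that $\sum_{j\notin I}b_j^2\le4C^2/k$. Obtain $g$ by integrating out the variables outside $I$. This deletes components of $\omega$ and multiplies the measure in (2.2) by a function of modulus at most 1, so $g\in\Gamma_{d,k,C}$. Now apply (2.3) with the variables in $I$ fixed. □

*Remark 2.3.* For correlated features, property (2.6) alone gives no such result. This follows from a construction familiar in property testing (cf. [14]). For large $d$, the Gilbert–Varshamov bound provides a binary linear code $V$ of length $d$ and dimension $\lfloor d/2\rfloor$ whose dual has minimum distance greater than $d/10$. By counting, some coset $V'$ is at Hamming distance greater than $d/10$ from $V$. Let $\mu$ be uniform on $V\cup V'$ and let $f(x)=d^{-1}\min_{v\in V}\|x-v\|_1$. Each variable changes $f$ by at most $1/d$. However, any $k\le d/10$ coordinates are uniformly distributed on both $V$ and $V'$, so they are independent of $f$. Thus $f$ is at $\mathcal L_2(\mu)$-distance at least $1/20$ from every function of $k$ variables.

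To treat arbitrary measures, we write each exponential as an exact average of functions of few variables whose first moment is almost unchanged. Unbiased estimation of an exponential through a random Taylor series goes back to [15], and its use over many short steps appears in randomized quantum simulation [16]. The additional property needed here is (ii).

**Lemma 2.4.** *Let $\lambda:=|\omega|_Q>0$ and $0<\delta\le1$. There is a random function $Z:Q\to\mathbb C$, with $Z(0)=1$, such that*

(i) *$\mathbb EZ(x)=e^{i\langle\omega,x\rangle}$ for every $x\in Q$;*

(ii) *every realization of $Z$ has type $(2,(1+\delta)\lambda)$;*

(iii) *the expected number of variables on which $Z$ depends is at most $K(1+\lambda^2)/\delta$.*

*Proof.* Draw indices $J^\pm$ with $\mathbb P(J^\pm=j)=\omega_j^\pm/\|\omega^\pm\|_1$ and define the random linear form

$$y(x):=\frac{\|\omega^+\|_1\,x_{J^+}-\|\omega^-\|_1\,x_{J^-}}{\lambda},\tag{2.7}$$

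omitting a term whose coefficient is zero. Then $\mathbb Ey(x)=\langle\omega,x\rangle/\lambda$, and $y(x)=\langle\zeta,x\rangle$ with $|\zeta|_Q=1$. Apply Fourier inversion to a fixed smooth, compactly supported function equal to the identity on $[-1,1]$. This shows that $y$ has type $(A,A)$ for an absolute constant $A$. A product of $m$ such forms has type $(A^m,mA^m)$, and hence type $((2A)^m,(2A)^m)$.

Put $D:=e^{4A}+e^{2A}$, $s:=\lceil2D(\lambda+\lambda^2)/\delta\rceil$, and $u:=\lambda/s\le1$. Let $y_0,y_1,\dots$ be independent copies of $y$. Let $M$ be independent of them, with $\mathbb P(M=m)=2^{1-m}$ for $m\ge2$. Define

$$Y:=1+iuy_0+2^{M-1}\frac{(iu)^M}{M!}\,y_1\cdots y_M .\tag{2.8}$$

Summing the exponential series gives $\mathbb EY(x)=e^{i\langle\omega,x\rangle/s}$. Moreover,

$$Y-e^{iuy_0}=2^{M-1}\frac{(iu)^M}{M!}\,y_1\cdots y_M-\sum_{m\ge2}\frac{(iuy_0)^m}{m!}$$

has type $(Du^2,Du^2)$ for every value of $M$. Since $e^{iuy_0}$ has type $(1,u)$, the function $Y$ has type $(1+Du^2,\,u(1+Du))$.

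Let $Z$ be the product of $s$ independent copies of $Y$. Then $Z(0)=1$, (i) holds, and $Z$ has type

$$\big((1+Du^2)^s,\ \lambda(1+Du)(1+Du^2)^{s-1}\big).$$

Property (ii) follows from

$$(1+Du)(1+Du^2)^s\le e^{D(\lambda+\lambda^2)/s}\le e^{\delta/2}\le1+\delta .$$

Finally, $Y$ involves at most $2(M+1)$ variables and $\mathbb EM=3$. So $Z$ involves on average at most $8s\le K(1+\lambda^2)/\delta$ variables. □

**Proposition 2.5.** *For every $d$, every probability measure $\mu$ on $Q$, and every $f\in\Gamma_{d,C}$, there exists $g\in\Gamma_{d,k,(1+\delta)C}$ such that*

$$\|f-g\|_{\mathcal L_p(\mu)}\le KC\,R(p,k,\delta).\tag{2.9}$$

*Proof.* By scaling, let $C=1$. Suppose first that $0<\delta\le1$. We have

$$f(x)=f(0)+\int\operatorname{Re}\big[e^{i\theta(\omega)}(e^{i\langle\omega,x\rangle}-1)\big]F(d\omega).\tag{2.10}$$

We sample this integral by strata, a device used for neural networks in [8, 17]. High frequencies need more variables but have smaller amplitudes, so they are sampled less often.

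Let $\Omega_0:=\{0<|\omega|_Q\le1\}$ and $\Omega_\ell:=\{2^{\ell-1}<|\omega|_Q\le2^\ell\}$ for $\ell\ge1$. The numbers $C_\ell:=\int_{\Omega_\ell}|\omega|_QF(d\omega)$ have sum at most 1, and strata with $C_\ell=0$ are omitted. Fix integers $n\ge1$ and $L\ge0$, and put $n_\ell:=\lceil nC_\ell4^{-\ell}\rceil$. Independently for $\ell\le L$ and $1\le r\le n_\ell$, draw $\omega_{\ell r}\in\Omega_\ell$ with law $|\omega|_QF(d\omega)/C_\ell$, and then draw the function $Z_{\ell r}$ of Lemma 2.4 for that frequency. The explicit construction in the lemma is measurable in $\omega$. Set

$$g(x):=f(0)+\sum_{\ell=0}^L\frac{C_\ell}{n_\ell}\sum_{r=1}^{n_\ell}\frac{\operatorname{Re}\big[e^{i\theta(\omega_{\ell r})}(Z_{\ell r}(x)-1)\big]}{|\omega_{\ell r}|_Q}.\tag{2.11}$$

By Lemma 2.4(ii), every realization of $g$ belongs to $\Gamma_{d,1+\delta}$. By Lemma 2.4(i),

$$|\mathbb Eg(x)-f(x)|\le2F(|\omega|_Q>2^L)\le2^{1-L}.\tag{2.12}$$

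The last fraction in (2.11) is bounded in modulus by $\min\{4/|\omega_{\ell r}|_Q,2\}\le8\cdot2^{-\ell}$. So the squares of the bounds on the independent summands add up to at most

$$64\sum_\ell\frac{C_\ell^2\,4^{-\ell}}{n_\ell}\le\frac{64}n .\tag{2.13}$$

Choose $L$ with $4^L\le n<4^{L+1}$. By (2.3), (2.12), and (2.13), one has $(\mathbb E|g(x)-f(x)|^p)^{1/p}\le K\sqrt{p/n}$ for every $x\in Q$. By Lemma 2.4(iii), the expected number of variables of $g$ is at most

$$\frac K\delta\sum_{\ell\le L}(nC_\ell4^{-\ell}+1)4^\ell\le\frac{Kn}\delta .$$

Fubini's theorem and two applications of Markov's inequality give a realization with at most $K_1n/\delta$ variables and $\|f-g\|_{\mathcal L_p(\mu)}\le K\sqrt{p/n}$, where $K_1$ is absolute. Take $n=\lfloor\delta k/K_1\rfloor$. If this is zero, take instead $g=f(0)$, whose error is at most 1. In either case

$$g\in\Gamma_{d,k,1+\delta},\qquad g(0)=f(0),\qquad\|f-g\|_{\mathcal L_p(\mu)}\le K\sqrt{\frac p{\delta k}} .\tag{2.14}$$

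For $\delta>1$, the case $\delta=1$ gives the bound $K\sqrt{p/k}$.

Finally, apply (2.14) with $\delta_0:=(p/k)^{1/3}$ and set $\tilde g:=f(0)+(g-f(0))/(1+\delta_0)$. Then $\tilde g\in\Gamma_{d,k,1}$ and $|\tilde g-g|\le\delta_0$, so $\|f-\tilde g\|_{\mathcal L_p(\mu)}\le K(p/k)^{1/3}$. This function is admissible for every $\delta\ge0$. Taking the best of these bounds proves (2.9). □

By (2.9), for $0<\varepsilon\le1$ the error $\varepsilon C$ is attained with *at most* $Kk^*$ variables, where

$$k^*:=\frac p{\varepsilon^2}\left(1+\frac1{\delta+\varepsilon}\right).\tag{2.15}$$

One can also take $p=2$ and $\delta=1$, and apply Theorem 2.1 to $g$ as a function of its $k$ variables. This gives a perceptron (2.5) that reads only $k$ features and satisfies

$$\|f-f_n\|_{\mathcal L_2(\mu)}\le\frac{4C}{\sqrt n}+\frac{KC}{\sqrt k}.\tag{2.16}$$

So, under the hypotheses of Barron's theorem alone, both the number of units and the number of inputs can be taken to be $O(\varepsilon^{-2})$.

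### 2.2. Lower Bounds in the $\mathcal L_p$-Norm

The next result shows that no term of (2.4) can be improved.

**Proposition 2.6.** *For every $d\ge Kk$, the following hold.*

(i) *There exist a product probability measure $\mu$ on $Q$ and $f\in\Gamma_{d,C}$ such that $\|f-g\|_{\mathcal L_p(\mu)}\ge cC\sqrt{p/k}$ for every function $g$ of at most $k$ variables.*

(ii) *There exist a probability measure $\mu$ on $Q$ and $f\in\Gamma_{d,C}$ such that*

$$\inf_{g\in\Gamma_{d,k,(1+\delta)C}}\|f-g\|_{\mathcal L_p(\mu)}\ge cC\,R(p,k,\delta).\tag{2.17}$$

*Proof.* Let $C=1$. It suffices to treat one dimension $d\le Kk$, since further variables can be fixed at zero. The measure $\mu$ will be supported on the grid $\{0,\frac14,\frac12,\frac34,1\}^d$.

As in the two-hypotheses method of statistics [18, Chapter 2], we compare means under nearby distributions. For each admissible $g$ we find a probability measure $\nu$ such that

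$$\int\Big(\frac{d\nu}{d\mu}\Big)^2d\mu\le2e^p,\qquad\int|f-g|\,d\nu\ge\varepsilon,\tag{2.18}$$

where $\varepsilon=c\sqrt{p/k}$ in (i) and $\varepsilon=cR(p,k,\delta)$ in (ii). To see that this suffices, let $\rho=d\nu/d\mu$ and $p'=p/(p-1)\le2$. Jensen's inequality gives $\int\rho^{p'}d\mu=\int\rho^{p'-1}d\nu\le(2e^p)^{p'-1}$. Thus $\|\rho\|_{\mathcal L_{p'}(\mu)}\le(2e^p)^{1/p}\le4$, and Hölder's inequality yields $\|f-g\|_{\mathcal L_p(\mu)}\ge\varepsilon/4$.

(i) Let $d=2k$, let $\mu$ be uniform on $\{0,1\}^d$, and let $f(x)=d^{-1}\sum_j\sin x_j\in\Gamma_{d,1}$. Choose $k$ variables not used by $g$. Obtain the product measure $\mu'$ from $\mu$ by raising their means to $\frac12+\frac12\sqrt{p/k}$. Then $\int(d\mu'/d\mu)^2d\mu=(1+p/k)^k\le e^p$. The mean of $g$ is unchanged, whereas that of $f$ increases by $\frac14\sqrt{p/k}\,\sin1$. So (2.18) holds for $\nu=\mu$ or for $\nu=\mu'$.

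(ii) The proof has four steps.

*Step 1: one block of features.* Let $T$ equal $0$ with probability $q$, and each of $\pm1$ with probability $(1-q)/2$. A *block with parameter $q$* is the vector $z_r=T+\xi_r$, $1\le r\le S$, where the $\xi_r$ are independent symmetric signs, independent of $T$. Its characteristic function $\varphi_q$ satisfies

$$\varphi_q(w)=\Big(q+(1-q)\cos\sum_rw_r\Big)\prod_r\cos w_r,\qquad\psi(w):=\partial_q\varphi_q(w)=\Big(1-\cos\sum_rw_r\Big)\prod_r\cos w_r .$$

Let $\kappa:=\max_{t>0}(1-\cos t)/t$, attained at $t_0$. The value at $t=2$ shows that $\kappa>0.7$, so $t_0<3$. Since $3<\pi$, there is an absolute $c_1\in(0,1/25]$ such that $|\cos v|\le e^{-c_1v^2}$ for $|v|\le3$. We claim that, for every real $s\ge1$,

$$|\psi(w)|\le\kappa\,e^{-c_1/s}\|w\|_1\quad\text{if $w$ has at most $s$ nonzero components.}\tag{2.19}$$

Put $t=\|w\|_1$. If $t\notin(1,3)$, then $|\psi(w)|\le\min\{t^2/2,2\}\le2t/3\le0.7e^{-1/25}t$. If $t\in(1,3)$, the first factor of $\psi$ is at most $\kappa t$, and $\prod_r|\cos w_r|\le e^{-c_1\|w\|_2^2}\le e^{-c_1/s}$. This proves (2.19).

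*Step 2: the measure and the target.* If $\delta>c_1/8$, then $R(p,k,\delta)\le K\sqrt{p/k}$ and the construction in (i) suffices. Otherwise, set

$$n:=\Big\lceil k\max\Big\{\Big(\frac pk\Big)^{1/3},\frac{8\delta}{c_1}\Big\}\Big\rceil,\quad\tau:=\frac{c_1n}k,\quad S:=2\Big\lceil\frac{30}\tau\Big\rceil,\quad\eta:=\min\Big\{\frac\tau4,\sqrt{\frac p{6n}}\Big\}.$$

Then $n\le k$, $8\delta\le\tau\le c_1$, and $d:=2nS\le(120/c_1+4)k$. The ceiling defining $n$ at most doubles its argument, and $\tau\ge c_1(p/k)^{1/3}$. Also, the minimum in (2.4) is at least $\sqrt{p/k}$, because $\delta\le1$. Hence

$$\eta\ge c\,R(p,k,\delta).\tag{2.20}$$

Take $2n$ independent blocks $(z_{jr})_{r\le S}$, $1\le j\le2n$, and define

$$x_{jr}:=\frac12+\frac{(-1)^r}4z_{jr},\qquad f:=\frac1{4t_0n}\sum_{j=1}^{2n}\cos\Big(\frac{t_0}S\sum_{r=1}^Sz_{jr}\Big).\tag{2.21}$$

As a function of $x$, each cosine has a frequency with $S/2$ components equal to $4t_0/S$ and $S/2$ equal to $-4t_0/S$. Its norm (2.1) is $2t_0$, so $f\in\Gamma_{d,1}$.

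Let $\mu_a$ be the law of $x$ when all blocks have parameter $a$. Set

$$q:=\frac14+\frac\eta\tau\le\frac12,\qquad\mu:=\frac12(\mu_{1/4}+\mu_q).$$

*Step 3: a differential inequality.* Let $g\in\Gamma_{d,k,1+\delta}$ depend only on the variables in $I$, where $|I|\le k$. Let $\mathcal J_1$ consist of $n$ blocks containing the most elements of $I$, and let $\mathcal J_2$ consist of the other $n$. Each block in $\mathcal J_2$ contains at most $k/n$ elements of $I$. Let $\mu_{a,b}$ be the law of $x$ when the parameter is $a$ on $\mathcal J_1$ and $b$ on $\mathcal J_2$. Write $U(a,b)=\int f\,d\mu_{a,b}$ and $G(a,b)=\int g\,d\mu_{a,b}$.

In the variables $z$, a frequency $\omega$ becomes a frequency $w$ with $\|w\|_1=\|\omega\|_1/4\le|\omega|_Q/2$. Thus $g=\int e^{i\langle w,z\rangle}\gamma(dw)$, where the complex measure $\gamma$ is carried by vectors vanishing outside $I$, and $\int\|w\|_1\,|\gamma|(dw)\le(1+\delta)/2$. With $w_j$ denoting the part of $w$ in block $j$,

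$$G(a,b)=\int\prod_{j\in\mathcal J_1}\varphi_a(w_j)\prod_{j\in\mathcal J_2}\varphi_b(w_j)\,\gamma(dw).$$

Every factor has modulus at most 1. By (2.19), $|\psi(w_j)|\le\kappa\|w_j\|_1$ on $\mathcal J_1$, and $|\psi(w_j)|\le\kappa e^{-\tau}\|w_j\|_1$ on $\mathcal J_2$. Since $(1+\tau)e^{-\tau}\le1$, the product rule gives

$$|\partial_aG|+(1+\tau)|\partial_bG|\le\frac\kappa2(1+\delta).\tag{2.22}$$

For the target, $\partial_aU=\partial_bU=\kappa\beta/4$, where $\beta=\cos^S(t_0/S)\ge1-9/(2S)\ge1-\tau/12$. So $H:=U-G$ satisfies

$$\partial_aH+(1+\tau)\partial_bH\ge\frac\kappa2\Big[\Big(1-\frac\tau{12}\Big)\Big(1+\frac\tau2\Big)-1-\frac\tau8\Big]\ge\frac{\kappa\tau}8 .\tag{2.23}$$

*Step 4: conclusion.* The vector from $(\frac14,\frac14)$ to $(q,q+\eta)$ is $(\eta/\tau)(1,1+\tau)$. Integrating (2.23) along it gives

$$H(q,q+\eta)-H(\tfrac14,\tfrac14)\ge\frac{\kappa\eta}8 .$$

Hence $\int|f-g|\,d\nu\ge\kappa\eta/16$ for $\nu=\mu_{1/4}$ or for $\nu=\mu_{q,q+\eta}$. By (2.20), this is the second inequality in (2.18).

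The first inequality in (2.18) is immediate for $\nu=\mu_{1/4}$, as $d\nu/d\mu\le2$. For $\nu=\mu_{q,q+\eta}$, the density $d\nu/d\mu_q$ is the conditional expectation, given $x$, of the likelihood ratio of the variables $T$ of the blocks in $\mathcal J_2$. Using $\mu\ge\mu_q/2$, Jensen's inequality, and $q(1-q)\ge3/16$, we get

$$\int\Big(\frac{d\nu}{d\mu}\Big)^2d\mu\le2\Big(1+\frac{\eta^2}{q(1-q)}\Big)^n\le2e^{6n\eta^2}\le2e^p .\qquad\square$$

For $\varepsilon$ below an absolute constant, (2.17) and monotonicity in $k$ show that *at least* $ck^*$ variables are needed to guarantee the error $\varepsilon C$ for all $d$, $\mu$, and $f$. So (2.15) is the exact order.

*Remark 2.7.* The target (2.21) spends almost all of its Barron constant on responding to the hidden parameter of the blocks. By (2.19), a block from which few features are selected responds less per unit of that constant. An approximant must therefore lose part of the response, rely too heavily on a limited number of blocks, or have a larger constant. No architecture is assumed for $g$: its frequencies may involve all the selected variables at once.

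### 2.3. Bounds in the Supnorm

On the whole cube there is no dimension-independent bound. Indeed, $Cd^{-1}\sum_j\sin x_j$ is at uniform distance at least $\frac12C(1-k/d)\sin1$ from every function of $k$ variables. On a data set of $m$ points, however, $\ln m$ takes the place of $p$.

**Proposition 2.8.** *Let $8\le m\le e^k$.*

(i) *For every set $B\subset Q$ of at most $m$ points and every $f\in\Gamma_{d,C}$, there exists $g\in\Gamma_{d,k,(1+\delta)C}$ with*

$$\max_{x\in B}|f(x)-g(x)|\le KC\,R(\ln m,k,\delta).\tag{2.24}$$

(ii) *If $\delta\le1$, $d\ge Kk$, and $m\ge Kk^{11}$, there exist such $B$ and $f$ for which every $g\in\Gamma_{d,k,(1+\delta)C}$ satisfies*

$$\max_{x\in B}|f(x)-g(x)|\ge cC\,R(\ln m,k,\delta).\tag{2.25}$$

*Proof.* (i) Apply Proposition 2.5 with $\mu$ uniform on $B$ and $p=\ln m$, and use $\max_B|h|\le e\|h\|_{\mathcal L_p(\mu)}$.

(ii) Let $C=1$ and $p=\frac12\ln m$. Take $d\le Kk$, $\mu$, $f$, and $\varepsilon=cR(p,k,\delta)$ from the proof of Proposition 2.6(ii). We may assume $c/\sqrt k\le\varepsilon\le1$. Each error $h=f-g$ belongs to $\Gamma_{d,3}$. If $|h(0)|>4$, then $|h|>1$ everywhere and there is nothing to prove. Let $\mathcal H$ be the set of the remaining errors, which satisfy $|h|\le7$. By (2.18) and the Cauchy–Schwarz inequality,

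$$\frac\varepsilon2\le7\big(2e^p\,\mu(|h|>\varepsilon/2)\big)^{1/2},\qquad\text{so}\qquad\mu(|h|>\varepsilon/2)\ge\frac c{k\sqrt m}\quad(h\in\mathcal H).\tag{2.26}$$

We next cover $\mathcal H$. Write $h$ in the form (2.10) and draw $\omega$ with law proportional to $|\omega|_QF(d\omega)$. This expresses $h-h(0)$ as the mean of a random ridge function $\chi(\langle v,x\rangle)$, where $|v|_Q=1$, $\chi(0)=0$, and $\chi$ is 3-Lipschitz on $[-1,1]$. By (2.3) and a union bound over the $5^d$ grid points, an average of $\lceil Kd/\varepsilon^2\rceil$ such functions is within $\varepsilon/16$ of $h-h(0)$ on the grid.

Discretizing $v$ and $\chi$ gives a uniform $\varepsilon/32$-net of these ridge functions with at most $(Kd/\varepsilon)^de^{K/\varepsilon}$ elements. Round also $h(0)$ within $\varepsilon/32$. It follows that $\mathcal H$ splits into at most $\exp(K(d/\varepsilon)^3)\le\exp(Kk^{9/2})$ parts, each of diameter at most $\varepsilon/4$ in the supnorm on the grid.

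Choose one function in each part, and let $B$ consist of $m$ independent points with law $\mu$. By (2.26), the probability that $B$ misses $\{|h|>\varepsilon/2\}$ for some chosen $h$ is at most $\exp(Kk^{9/2}-c\sqrt m/k)$. This is less than 1 under the assumption on $m$. So for some $B$ one has $\max_B|h|\ge\varepsilon/4$ for all $h\in\mathcal H$. Since $R(p,k,\delta)\ge R(\ln m,k,\delta)/\sqrt2$, (2.25) follows. □

## 3. Application to Functional Optimization with Few Features

In [2, Section 3], functionals are minimized over Barron's class and over its few-variable subclass, as two separate problems. The estimates above relate their optimal values. Let $\mu$ be a probability measure on $Q$. In this section, norms and inner products of functions are those of $\mathcal L_2(\mu)$. For a functional $\Phi:\mathcal L_2(\mu)\to\mathbb R$ bounded below on $\Gamma_{d,C}$, define

$$\Delta_{k,\delta}(\Phi):=\inf_{g\in\Gamma_{d,k,(1+\delta)C}}\Phi(g)-\inf_{f\in\Gamma_{d,C}}\Phi(f).\tag{3.1}$$

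The assumptions below are required only at the elements $f$ of one minimizing sequence in $\Gamma_{d,C}$, for instance at a minimizer.

### 3.1. Rates for Lipschitz Functionals

**Proposition 3.1.** (i) *If $|\Phi(g)-\Phi(f)|\le K_\Phi\|g-f\|$ whenever $\|g-f\|\le C$, then*

$$\Delta_{k,\delta}(\Phi)\le KK_\Phi C\,R(2,k,\delta).\tag{3.2}$$

(ii) *For $d\ge Kk$, there exist $\mu$ and a uniformly convex $\Phi$ satisfying this assumption with $K_\Phi=2$, for which $\Delta_{k,\delta}(\Phi)\ge cC\,R(2,k,\delta)$.*

*Proof.* (i) Use the approximant of Proposition 2.5 or the constant $f(0)$, whichever is closer to $f$. Its distance from $f$ is at most $C$, so the assumption applies.

(ii) Take $\mu$ and $f$ from Proposition 2.6(ii) and set $\Phi(g)=\|g-f\|+\|g-f\|^2/C$. This functional has modulus of convexity $t^2/C$ and minimizer $f$, and the bound follows from (2.17). □

### 3.2. Rates for Smooth Functionals

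For Lipschitz functionals, doubling the constant improves the rate from $k^{-1/3}$ to $k^{-1/2}$. Smooth functionals, such as least-squares risks, behave differently. They have the rate $k^{-1/2}$ with an unchanged constant, and no fixed enlargement improves it.

**Proposition 3.2.** (i) *Suppose that, for some $\Lambda\ge0$ and some $\phi_f$ with $\|\phi_f\|\le K_\Phi$,*

$$\Phi(g)\le\Phi(f)+\langle\phi_f,g-f\rangle+\Lambda\|g-f\|^2\quad\text{for all }g.\tag{3.3}$$

*Then*

$$\Delta_{k,0}(\Phi)\le K\,\frac{K_\Phi C+\Lambda C^2}{\sqrt k}.\tag{3.4}$$

(ii) *For every $k$ and $\delta$, there exist $d$, a product measure $\mu$, and a least-squares functional satisfying (3.3) with $K_\Phi=C$ and $\Lambda=1/2$, such that*

$$\Delta_{k,\delta}(\Phi)\ge\frac{cC^2}{(1+\delta)\sqrt k}.\tag{3.5}$$

*Proof.* By scaling, let $C=1$.

(i) For $k<6$, take $g=f(0)$. Otherwise, let $n=\lfloor\sqrt{k/6}\rfloor$ and choose $L$ with $2^L\le n<2^{L+1}$. Define $g$ by (2.11), but for a frequency $\omega\in\Omega_\ell$ of norm $\lambda$ use

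$$Z:=\exp\big(i\lambda(y_1+\dots+y_s)/s\big),\qquad s:=n2^\ell,$$

where the $y_r$ are independent copies of (2.7). This function has type $(1,\lambda)$, so $g\in\Gamma_{d,1}$. The number of variables of $g$ is at most

$$\sum_{\ell\le L}2n2^\ell(nC_\ell4^{-\ell}+1)\le6n^2\le k .$$

Taylor's formula around the mean of the exponent gives $|\mathbb EZ(x)-e^{i\langle\omega,x\rangle}|\le\lambda^2/(2s)\le\lambda/(2n)$. Hence $|\mathbb Eg(x)-f(x)|\le1/(2n)+2^{1-L}\le5/n$. By (2.13), the variance of $g(x)$ is at most $64/n$. Taking expectations in (3.3), we obtain

$$\mathbb E\Phi(g)-\Phi(f)\le\frac{5K_\Phi+89\Lambda}n,$$

which proves (3.4).

(ii) Let $d=\lceil256(1+\delta)^2k\rceil$, let $\mu$ be uniform on $\{0,1\}^d$, and put $\xi_j=2x_j-1$. Define

$$\phi:=\binom d2^{-1/2}\sum_{j<l}\xi_j\xi_l,\qquad\Phi(g):=\tfrac12\|g-\phi\|^2 .$$

Since $\|\phi\|=1$, condition (3.3) holds with $\phi_f=f-\phi$ and $K_\Phi=1$ whenever $\Phi(f)\le\Phi(0)$.

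For $g\in\Gamma_{d,k,1+\delta}$, let $g_j$ be half the difference between the values of $g$ at $x_j=1$ and at $x_j=0$. By (2.6), $\sum_j\|g_j\|\le1+\delta$. For $l\ne j$ one has $\langle g,\xi_j\xi_l\rangle=\langle g_j,\xi_l\rangle$, which is nonzero for at most $k$ indices $l$. The inequalities of Bessel and Cauchy–Schwarz, together with $\binom d2\ge d^2/4$, give

$$\langle g,\phi\rangle\le\frac{(1+\delta)\sqrt k}d\le\frac1{16\sqrt d},\qquad\text{so}\qquad\Phi(g)\ge\frac12-\frac1{16\sqrt d}.$$

Now let $a=d^{-1/2}$ and $f=-\frac a2\cos(a\sum_j\xi_j)\in\Gamma_{d,1}$. Then $\langle f,\xi_j\xi_l\rangle=\frac a2\tan^2a\,\cos^da\ge a^3/4$. Therefore $\langle f,\phi\rangle\ge1/(8\sqrt d)$ and

$$\Phi(f)\le\frac12-\frac1{8\sqrt d}+\frac1{8d}.$$

It follows that $\Delta_{k,\delta}(\Phi)\ge1/(32\sqrt d)$, which is (3.5). □

## 4. Discussion

In [2], the effective number of variables is a parameter imposed on the family of target functions. Propositions 2.5 and 2.6 show that, at each accuracy, the whole of Barron's class has such a number, given by (2.15). For $C=1$ and error $\varepsilon$, the worst-case orders are as follows.

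| Problem | Same constant | Doubled constant |
|---|---|---|
| $\mathcal L_2$-approximation, independent features | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $\mathcal L_2$-approximation, arbitrary features | $\varepsilon^{-3}$ | $\varepsilon^{-2}$ |
| Lipschitz functionals, arbitrary features | $\varepsilon^{-3}$ | $\varepsilon^{-2}$ |
| Smooth functionals, arbitrary features | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

The random selection of features in Proposition 2.5 depends only on the Fourier representation of the target, so the same procedure serves every distribution. Remark 2.3 shows that a bound on the coordinatewise variation of the target would not be enough.

The results concern approximation of a known function and do not provide an efficient method for finding the features from examples. The absolute constants have not been optimized. The lower bounds are proved for $d\ge Kk$, and the exact error when only a small fraction of the features is discarded remains open.
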